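# Optimal Change Point Localization in High-Dimensional Correlation Matrices under Arbitrary Dependence between Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a change in a high-dimensional correlation matrix can be located when only the tails of single coordinates are restricted. Li and Gao (2024) proved consistency in this model. We show that the optimal error is governed by the factorization norm of the change and by the largest Mahalanobis norm of its rows. Under fourth moments, these two quantities determine the error up to absolute constants for every pair of correlation matrices. Under sub-Gaussian tails, the second alone determines it up to logarithmic factors that do not involve the dimension. One polynomial-time estimator attains both rates, up to a perturbation of the change at the entrywise noise level. It needs only one entry above that level. Its error can stay bounded in cases where bounds based on the largest entry are almost linear in the sample size.

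**Keywords:** Change point estimation, correlation matrix, CUSUM, factorization norm, minimax rate.

## 1. Introduction

A change point procedure should say both whether a sequence has changed and when. In finance, genomics and neuroscience, the change of interest often lies in the correlations among many variables. It may be small in each entry, so accuracy depends on how much evidence can be pooled across entries.

In fixed dimension, Wied (2017) tested for a constant correlation matrix, and Dette, Wu and Zhou (2019) treated correlation changes in nonstationary series. In high dimension, Dette, Pan and Yang (2022) screened the entries of a covariance matrix and proved consistency of a CUSUM estimator. Li and Gao (2024) developed this approach for correlations.

Let $p$ be the dimension, $T$ the sample size, $t_0$ the change point and $\Delta=\min(t_0,T-t_0)$. The main result of Li and Gao, their Theorem 3.3, gives $\hat t/t_0\to1$ in probability. It assumes that each coordinate is sub-Gaussian and leaves the dependence between coordinates free. Its other assumptions force every changed entry to satisfy

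$$
\Delta\{\rho_1(i,j)-\rho_2(i,j)\}^2\gtrsim (T/\Delta)^3\log^2(pT). \tag{1}
$$

They observe in simulations that accuracy improves with $p$, but prove no localization rate.

Rates are known under conditions on the joint law. For sub-Gaussian vectors, Wang, Yu and Rinaldo (2021) and Luo et al. (2026) obtain rates in the operator norm when $\Delta$ exceeds $p$, and Moen (2024) studies the testing problem. Kaul et al. (2023) obtain a sharp rate and a limit law under sparsity assumptions. When only single coordinates are controlled, the natural benchmark is the largest entry $\kappa$ of the change. In regression, the truncated maximum scan of Cho and Li (2026) has error of order $\kappa^{-2}\log(p\log T)$.

This paper shows that entries can be pooled under arbitrary dependence, and determines by how much. Let $R_1,R_2$ be the two correlation matrices, and put $R=(R_1+R_2)/2$ and $\Theta=(R_1-R_2)/2$. For a symmetric matrix $B$ define

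$$
\gamma(B)=\min\Big\{\max_i\Gamma_{ii}:-\Gamma\preceq B\preceq\Gamma\Big\},\qquad \eta(B)=\max_i\,(BR^{+}B)_{ii}, \tag{2}
$$

where $R^+$ is the Moore–Penrose inverse. Our results are as follows.

- Under fourth moments, the optimal error has order $\max\{\gamma(\Theta),\eta(\Theta)\}^{-2}$.
- Under sub-Gaussian coordinates, it has order $1/\eta(\Theta)$ up to a factor $\log\{e/\eta(\Theta)\}$ in either direction. The worst case for a given $\eta$ is exactly $\eta^{-1}\log(e/\eta)$.
- A new estimator, which does not know $R_1$ or $R_2$, attains these rates with $\Theta$ replaced by its least favourable perturbation at the entrywise noise level. In place of (1), it needs only $\Delta\kappa^2\gtrsim\log(p\log\Delta)$.

The lower bounds hold for each pair $(R_1,R_2)$ separately. The rates assume identically distributed observations within each segment. Consistency does not need this assumption.

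To our knowledge the characterization through (2) is new, but several tools are borrowed. The preliminary step uses the dyadic scan of Liu, Gao and Samworth (2021) and truncation as in Catoni (2012) and Cho and Li (2026). Classifiers were used to locate changes by Londschien, Bühlmann and Kovács (2023), and optimized quadratic detectors appear in Cao et al. (2018). Our analysis of the penalized fit follows van de Geer (2008), and its duality with relaxed moment constraints is as in Dudík, Phillips and Schapire (2007). Least favourable pairs are used as in Donoho and Liu (1991). The quantity $\gamma$ is the classical $\gamma_2$ norm; see Linial et al. (2007). One lower bound adapts the reverse tests of Matsumoto (2013).

Section 2 gives a test and a preliminary estimator. Section 3 contains the main theorem, and Section 4 the lower bounds. Section 5 works out examples, and Section 6 concludes. Proofs are in the Appendix.

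## 2. Detection of a Change Point

Let $y_1,\dots,y_T\in\mathbb R^p$, $p\ge2$, be independent. Coordinate $i$ has unknown mean $\mu_i$ and unknown variance $\sigma_i^2>0$. The correlation matrix is $R_1=(\rho_1(i,j))$ for $t\le t_0$ and $R_2=(\rho_2(i,j))$ for $t>t_0$. Write

$$
x_{ti}=(y_{ti}-\mu_i)/\sigma_i,\qquad \kappa=\|\Theta\|_{\max}=\max_{i,j}|\Theta_{ij}|.
$$

We first test $H_0:R_1=R_2$.

**Assumption 1.** $Ex_{ti}^4\le K$ for all $t$ and $i$.

The procedures take $K$ and a level $\delta\in(0,1/2]$ as inputs. For a sufficiently large absolute constant $c_0$, set

$$
L_h=\log\frac{p\log(eh)}{\delta},\qquad \tau_h=c_0\sqrt{\frac{KL_h}{h}},\qquad b_h=\sqrt{\frac{Kh}{L_h}},\qquad \tau=12\tau_\Delta .
$$

We call $\tau$ the entrywise noise level. It appears only in the analysis. Throughout we assume $T\ge c_0^2K\log(p/\delta)$, which is automatic when $\kappa\ge4\tau$.

Let $n=\lfloor T/4\rfloor$ and form four folds $y^{(k)}_u=y_{4(u-1)+k}$, for $1\le k\le4$ and $1\le u\le n$. Cut fold 1 into $J=\lceil8\log(8p/\delta)\rceil$ blocks, each made of $\lfloor n/(2J)\rfloor$ disjoint pairs of observations. Let $\hat\mu_i$ be the median of the block means. Let $\hat\sigma_i^2$ be the median of the block averages of half the squared differences within pairs.

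For an observation $y$, put $\hat x_i=(y_i-\hat\mu_i)/\hat\sigma_i$ and $\hat x_0=1$. Let $z^h(y)$ be the vector of products $\hat x_i\hat x_j$, $0\le i\le j\le p$, each clipped to $[-b_h,b_h]$.

**Algorithm 1: Screening and preliminary location.**

1. For each power of two $h\le n/2$, let $\hat\rho_1^h(i,j)$ and $\hat\rho_2^h(i,j)$ be the averages of $z^h_{ij}$ over the first and last $h$ observations of fold 2.
2. Flag $(i,j)$, $1\le i<j\le p$, at scale $h$ if $|\hat\rho_1^h(i,j)-\hat\rho_2^h(i,j)|>6\tau_h$. Reject $H_0$ if some entry is flagged.
3. Let $h_1$ be the smallest scale with a flag. Choose an entry $(i,j)$ flagged there, with averages $\hat\rho_1,\hat\rho_2$, and set
$$
\tilde t=4\operatorname*{argmax}_{0\le v\le n}\ (\hat\rho_1-\hat\rho_2)\sum_{u\le v}\Big\{z^{h_1}_{ij}(y_u^{(2)})-\frac{\hat\rho_1+\hat\rho_2}{2}\Big\}.
$$

Here and below, the output is arbitrary if a step is undefined.

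**Theorem 2.1.** Under Assumption 1, the following hold with probability at least $1-\delta/2$.

(i) No entry with $\Theta_{ij}=0$ is flagged, and every entry with $|\Theta_{ij}|\ge4\tau$ is flagged.

(ii) If $\kappa\ge4\tau$, then $h_1\le2\Delta\tau^2/(9\kappa^2)$ and $|\tilde t-t_0|\le5h_1$.

## 3. Estimation of the Change Point Location

The preliminary estimator uses a single entry. To pool entries, we learn a quadratic score that separates the two ends of the sample. Define

$$
\psi(s)=\max\{-1,\min(1,s)\},\qquad \phi(s)=s\psi(s)-\psi(s)^2/2,\qquad \ell(s)=\phi(s)-s .
$$

Thus $\phi$ is Huber's function. The loss $\ell$ is convex, nonincreasing and 2-Lipschitz, with $\ell(0)=0$ and $\ell(s)=-1/2$ for $s\ge1$.

**Algorithm 2: CUSUM of a learned score.**

1. Set $h=\lfloor\min(\tilde t,T-\tilde t)/8\rfloor$.
2. Let $\hat a$ minimize the convex function
$$
\frac1{2h}\sum_{u=1}^h\Big\{\ell\big(a^\top z^h(y_u^{(3)})\big)+\ell\big(-a^\top z^h(y^{(3)}_{n+1-u})\big)\Big\}+\tau_h|a|_1 .
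$$
3. Put $\xi_u=\psi\{\hat a^\top z^h(y_u^{(4)})\}$. Let $\hat m$ be the average of the first $h$ and last $h$ of these scores.
4. Output $\hat t=4\hat v$, where $\hat v$ maximizes $\sum_{u\le v}(\xi_u-\hat m)$ over $0\le v\le n$ with $|4v-\tilde t|\le8h_1$.

**Assumption 2.** $\kappa\ge4\tau$.

**Assumption 3.** The vectors $x_t$ have a common law $P_1$ for $t\le t_0$ and a common law $P_2$ for $t>t_0$.

For $\epsilon\ge0$, let $\mathcal B_\epsilon$ be the set of symmetric $B$ with $-R\preceq B\preceq R$ and $\|B-\Theta\|_{\max}\le\epsilon$. Define

$$
\zeta_\epsilon=\min_{B\in\mathcal B_\epsilon}\max\{\gamma(B),\eta(B)\},\qquad \eta_\epsilon=\min_{B\in\mathcal B_\epsilon}\eta(B).
$$

These numbers depend only on $R_1$, $R_2$ and $\epsilon$. We show in the Appendix that

$$
\kappa-\epsilon\le\zeta_\epsilon\le\sqrt{\eta_\epsilon}\le1. \tag{3}
$$

We also need a quantity that depends on the laws. Let $P=(P_1+P_2)/2$ and $z=(x_ix_j)_{0\le i\le j\le p}$, with $x_0=1$. Put $\theta=(E_{P_1}z-E_{P_2}z)/2$ and

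$$
\mathcal I_\epsilon=\min\big\{E_Pg^2:\ g:\mathbb R^p\to[-1,1],\ |E_P(gz)-\theta|_\infty\le\epsilon\big\}. \tag{4}
$$

The function $d(P_1-P_2)/d(P_1+P_2)$ is feasible, and the minimum is attained by weak compactness in $L_2(P)$.

**Theorem 3.1.** Suppose Assumptions 1 and 2 hold.

(i) With probability at least $1-\delta$, $\ |\hat t-t_0|\le3\Delta\tau^2/\kappa^2$.

(ii) If Assumption 3 also holds, then for every $r\ge0$,

$$
\mathbb P(|\hat t-t_0|>r)\le\delta+3\exp(-\mathcal I_\tau r/1024). \tag{5}
$$

(iii) The exponent in (5) satisfies

$$
\mathcal I_\tau\ge\zeta_\tau^2/K. \tag{6}
$$

If moreover $E\exp(x_{ti}^2/G)\le2$ for all $t$ and $i$, then

$$
\mathcal I_\tau\ge\frac{\eta_\tau}{2G\log(3G/\eta_\tau)}. \tag{7}
$$

Thus, with probability at least $1-2\delta$, the error is at most a constant times $K\zeta_\tau^{-2}\log(1/\delta)$. By (3), this is never of larger order than $K\kappa^{-2}\log(1/\delta)$. The estimator achieves (7) without knowing $G$.

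We now specialize to the setting of Li and Gao. As in their proofs, we read their tail assumption as a condition on the exactly standardized variables, and we treat their threshold as nonrandom. Let

$$
\varrho^2=\max_i\sum_j\{\rho_1(i,j)-\rho_2(i,j)\}^2 .
$$

**Corollary 3.1.** Let $R_1\ne R_2$ and $T\to\infty$. Suppose the coordinates are uniformly sub-Gaussian and every changed entry satisfies (1). Take $\delta=1/T$ and $K=\sqrt{\log T}$. Then $\hat t/t_0\to1$ in probability. If also Assumption 3 holds and $\lambda_{\max}(R)$ is bounded, then

$$
|\hat t-t_0|=O_P\{\varrho^{-2}\log(e+1/\varrho)\}.
$$

The squared changes along a row therefore add up, whatever the joint law of the coordinates.

**Remark 3.1.** The estimator also adapts to favourable joint laws. Suppose $\operatorname{Var}(x^\top Ax)\le K'\|A\|_F^2$ under $P_1$ and $P_2$ for all symmetric $A$, as for Gaussian vectors with bounded spectrum. Let $A$ keep the entries of $\Theta$ of modulus at least $4\tau$. Put $F=\|A\|_F^2$ and $f=x^\top Ax-\operatorname{tr}(AR)$. Every $g$ feasible for $\mathcal I_\tau$ has $E_P(gf)\ge F-2\tau\sum_{i,j}|A_{ij}|\ge F/2$, while $E_Pf^2\le K'F+F^2$. By Cauchy–Schwarz, $\mathcal I_\tau\ge F/\{4(K'+F)\}$, so all rows are pooled. The next section shows that this cannot be guaranteed from marginal tails alone.

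## 4. Optimality and Change Points in the Extreme Tail

The following lemma explains the form of $\zeta_\epsilon$.

**Lemma 4.1.** Let $-R\preceq B\preceq R$. Let $d(B)$ be the minimum of $\max_i\Gamma_{ii}$ over all $\Gamma$ with $\pm B\preceq\Gamma\preceq R$. Then

$$
\max\{\gamma(B),\eta(B)\}\le d(B)\le\gamma(B)+4\eta(B).
$$

For $B=\Theta$, such a $\Gamma$ splits $R_1$ and $R_2$ into a common covariance $R-\Gamma$ and specific covariances $\Gamma\pm\Theta$. Hence $\zeta_0$ is, within a factor of five, the share of variance that must be rearranged in the most affected coordinate.

Call two laws *$\pi$-close* if $\int\sqrt{dQ_1\,dQ_2}\ge1-\pi$. Let $\mathbb Q_t$ be the law of a sample that changes from $Q_1$ to $Q_2$ after time $t$. Call a law *standardized* if its coordinates have mean zero and variance one.

**Theorem 4.1.** Let $Q_1,Q_2$ be $\pi$-close with $\pi\le1/2$. Then every estimator $\check t$, even one that knows $Q_1$ and $Q_2$, satisfies

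$$
\max_{t\in\{t_0,\,t_0+2r+1\}}\mathbb Q_t(|\check t-t|>r)\ge\tfrac14e^{-9\pi r} \tag{8}
$$

for all integers $r\ge1$ with $t_0+2r+1<T$. For any correlation matrices $R_1\ne R_2$, the following $\pi$-close pairs exist.

(a) *Fourth moments.* Let $K\ge12$ and $0\le\epsilon\le\kappa/2$. There are standardized laws satisfying Assumption 1, with correlation matrices within $2\epsilon$ of $R_1,R_2$ entrywise, for which $\pi\le\min(1/2,\,216\zeta_\epsilon^2/K)$.

(b) *Sub-Gaussian tails.* There are standardized laws with correlation matrices $R_1,R_2$ and $E\exp(x_i^2/115)\le2$, for which $\pi\le2\eta_0\log(e/\eta_0)$.

(c) *Equicorrelation.* Let $R_1=I$, and let $R_2$ differ from $I$ by one equicorrelated block with correlation $\rho\in(0,1/2]$. Then (b) holds with $\pi=\rho/\log(e/\rho)$.

(d) *General tails.* For any $P_1,P_2$ as in Assumption 3 and $0\le\epsilon\le1/3$, there are laws $Q_1,Q_2\le3P$ whose first and second moments are within $3\epsilon$ of those of $P_1,P_2$, for which $\pi=\mathcal I_\epsilon$.

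Part (a) with $\epsilon=0$ concerns the given pair itself. It shows that the exponent (6) is optimal there, including its dependence on $K$, whenever $\zeta_\tau\asymp\zeta_0$. With $\epsilon=\tau$ it gives a local statement that needs no such condition: within $2\tau$ of every pair satisfying Assumption 2 lies a pair at which no estimator improves on the exponent $\zeta_\tau^2/K$ by more than a constant.

If the spectrum of $R$ is bounded above and below, then $\eta_0\asymp\varrho^2$. Part (b) then shows that, as $\varrho\to0$, Corollary 3.1 is optimal at every pair up to a factor $\log^2(1/\varrho)$. A block of size $\lceil1/\rho\rceil$ in part (c) has such a spectrum and $\varrho^2\asymp\rho$. So the logarithm in (7) and in Corollary 3.1 cannot be removed.

Part (d) shows that (5) itself loses only a constant. No better exponent can be guaranteed from the tails and from moments known to accuracy $3\tau$.

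Now consider a change near an end of the sample. For fixed $\kappa$ and $K$, Assumption 2 allows $\Delta$ of order $\log(p/\delta)$, however large $T$ is. Condition (1) needs $\Delta\gtrsim T^{3/4}\log^{1/2}(pT)$. A standard argument shows that the factor $\log p$ is necessary.

**Proposition 4.1.** Let $0<\rho\le1/2$, $\Delta\le T/4$ and $\Delta\rho^2\le(\log p)/16$. For every estimator there is a Gaussian model, with $t_0\in\{\Delta,T-\Delta\}$ and one correlation changing by $\rho$, in which the error is at least $T/4$ with probability at least $1/4$.

## 5. Examples

Let $R_1=I$ and $R_2=I+\rho S$, with $8\tau\le\rho\le1$. We consider four patterns, each padded with zeros to dimension $p$.

- **Case 1.** $S$ is the adjacency matrix of any number of disjoint pairs.
- **Case 2.** $S$ is the adjacency matrix of a star with $s$ leaves, and $s\rho^2\le1$.
- **Case 3.** $S=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}$ for an $s\times s$ Hadamard matrix $H$, and $s\rho^2\le1$.
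- **Case 4.** $S=\mathbf 1\mathbf 1^\top-I$ on a block of size $s\ge2$.

The orders below hold uniformly for $0\le\epsilon\le\rho/8$. They therefore describe both the upper bounds and the lower bounds at the given pair.

| Case | Largest entry, $\kappa^{-2}$ | Fourth moments, $\zeta_\epsilon^{-2}$ | Sub-Gaussian, $\eta_\epsilon^{-1}$ |
|---|---|---|---|
| 1 | $\rho^{-2}$ | $\rho^{-2}$ | $\rho^{-2}$ |
| 2 | $\rho^{-2}$ | $(\rho+s\rho^2)^{-2}$ | $(s\rho^2)^{-1}$ |
| 3 | $\rho^{-2}$ | $(s\rho^2)^{-1}$ | $(s\rho^2)^{-1}$ |
| 4 | $\rho^{-2}$ | $\rho^{-2}$ | $(s\rho^2)^{-1}+\rho^{-1}$ |

In Case 1, adding pairs does not improve the worst-case error, although the Frobenius norm grows. In Cases 2 and 3, take $\rho=8\tau$ and $s\asymp\rho^{-2}$. Then our error is bounded for fixed $K$ and $\delta$, while $\kappa^{-2}\asymp\Delta/L_\Delta$.

Case 4 with $s=p$ is the main simulation design of Li and Gao. Under sub-Gaussian tails, the error falls with $p$ until $p\asymp1/\rho$ and then stays at the exact order $\rho^{-1}\log(e/\rho)$. Under fourth moments alone, the dimension gives no gain in the worst case.

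## 6. Conclusion

When only marginal tails are known, the accuracy of locating a correlation change is determined by the two quantities in (2). It can be polynomially better than the largest entry suggests.

Some questions remain open. The closed form for sub-Gaussian tails leaves a squared logarithmic gap at individual pairs. When $\zeta_\tau$ is much smaller than $\zeta_0$, our optimality statement is local and does not concern the pair itself. Changes whose entries all lie below the noise level are not covered, and neither is serial dependence. We have not tuned the constants or run numerical experiments.

## Appendix: Proofs of Main Results

Below, $C$ denotes absolute constants that do not depend on $c_0$. Note that $K\ge1$ and $L_h\ge1$.

### A.1. Auxiliary results

**Lemma A.1.** Let $\xi_1,\xi_2,\dots$ be independent with $|\xi_u|\le1$ and $E\xi_u^2\le v$. For $0<\lambda\le1$ and $w\ge0$,

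$$
\mathbb P\Big\{\exists m:\ \sum_{u\le m}(\xi_u-E\xi_u)\ge\lambda vm+w/\lambda\Big\}\le e^{-w}.
$$

*Proof.* Since $e^s\le1+s+s^2$ for $|s|\le1$, we have $Ee^{\lambda(\xi_u-E\xi_u)}\le e^{\lambda^2v}$. Apply the maximal inequality to the nonnegative supermartingale $\exp\{\lambda\sum_{u\le m}(\xi_u-E\xi_u)-\lambda^2vm\}$. ∎

**Lemma A.2.** There is an event determined by fold 1, of probability at least $1-\delta/4$, on which the following holds. For every $t$ outside fold 1, every $h\le n$ and all $i,j$, conditionally on fold 1,

$$
E\,z^h_{ij}(y_t)^2\le2K,\qquad E|z_{ij}^h(y_t)-x_{ti}x_{tj}|\le\tau_h/4. \tag{9}
$$

*Proof.* For $t\ne t'$, the variable $(x_{ti}-x_{t'i})^2/2$ has mean one and variance at most $2K$. By Chebyshev's inequality, each block average is within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality, this fails for half or more of the blocks with probability at most $e^{-J/8}\le\delta/(8p)$. A union bound over the $2p$ medians gives, with probability at least $1-\delta/4$,

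$$
|\hat\mu_i-\mu_i|/\sigma_i+|\hat\sigma_i^2/\sigma_i^2-1|\le e_T:=C\sqrt{K\log(p/\delta)/T}\qquad\text{for all }i.
$$

Here $e_T\le C/c_0$ is small. Hence $\hat x_i=\alpha_ix_i+\beta_i$ with $|\alpha_i-1|+|\beta_i|\le Ce_T$. It follows that $E\hat x_i^4\le2K$ and $E|\hat x_i\hat x_j-x_ix_j|\le Ce_T$. Clipping adds at most $E(\hat x_i\hat x_j)^2/b_h\le2K/b_h$ to the latter. Both errors are at most $C\tau_h/c_0$. ∎

**Lemma A.3.** Let $z_1,\dots,z_h$ be independent vectors in $\mathbb R^N$, with $2N\le p^4$. Suppose their entries are bounded by $b_h$ and have second moments at most $2K$. With probability at least $1-\delta/8$, for all $|a|_1\le h$,

$$
\Big|\frac1h\sum_{u=1}^h\{\ell(a^\top z_u)-E\ell(a^\top z_u)\}\Big|\le\tau_h(|a|_1+1/h).
$$

*Proof.* Let $Z_\nu$ be the supremum over $|a|_1\le\nu$ of the absolute value of the sum, without the factor $1/h$. Let $\varepsilon_u$ be independent random signs and $\Phi$ a nonnegative convex increasing function. Symmetrization gives

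$$
E\Phi(Z_\nu)\le E\Phi\Big(2\sup_{|a|_1\le\nu}\Big|\sum_u\varepsilon_u\ell(a^\top z_u)\Big|\Big).
$$

The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that

$$
E\Phi\Big(\tfrac12\sup_{s\in\mathcal T}\Big|\sum_u\varepsilon_u\varphi(s_u)\Big|\Big)\le E\Phi\Big(\sup_{s\in\mathcal T}\Big|\sum_u\varepsilon_us_u\Big|\Big)
$$

for bounded $\mathcal T\subset\mathbb R^h$ and 1-Lipschitz $\varphi$ with $\varphi(0)=0$. Taking $\varphi=\ell/2$ and using $e^s\le1+s+s^2$ on $[-1,1]$, we get

$$
E\exp\frac{Z_\nu}{8\nu b_h}\le E\exp\frac{|\sum_u\varepsilon_uz_u|_\infty}{b_h}\le2N\exp\frac{2Kh}{b_h^2}\le e^{6L_h}.
$$

So $Z_\nu/h\le112\nu b_hL_h/h\le\nu\tau_h/2$, except with probability $e^{-8L_h}$. Apply this to $\nu=2^k/h$ for $0\le k\le\lceil2\log_2h\rceil$. There are at most $3\log(eh)$ such radii, so the total failure probability is below $\delta/8$. Each $a$ with $|a|_1\le h$ lies in one of these balls with $\nu\le2|a|_1+1/h$. ∎

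Under Assumption 3, define the gain of a function $f$ by

$$
\mathcal G(f)=-\tfrac12E_{P_1}\ell(f)-\tfrac12E_{P_2}\ell(-f)=\tfrac12(E_{P_1}f-E_{P_2}f)-E_P\phi(f).
$$

**Lemma A.4.** There is $a^*$ with $|a^*|_1\le1/(2\tau)$ and $\mathcal G(a^{*\top}z)-\tau|a^*|_1\ge\mathcal I_\tau/2$.

*Proof.* The function $a\mapsto\mathcal G(a^\top z)-\tau|a|_1$ is continuous and concave, vanishes at zero, and is at most $1/2-\tau|a|_1$. So it has a maximizer $a^*$, and $|a^*|_1\le1/(2\tau)$. Put $g=\psi(a^{*\top}z)$. Since $\phi'=\psi$, the optimality conditions are

$$
|\theta-E_P(gz)|_\infty\le\tau,\qquad a^{*\top}\{\theta-E_P(gz)\}=\tau|a^*|_1 .
$$

The first says that $g$ is feasible in (4). By the second and the definition of $\phi$, the maximum equals $E_Pg^2/2$. ∎

### A.2. Proof of Theorem 2.1

Condition on fold 1 and on the event of Lemma A.2. Let $u_0$ be the number of pre-change observations in fold 2, so that $|4u_0-t_0|\le3$. Let $\rho^{(u)}_{ij}$ be the correlation at its $u$th observation.

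Apply Lemma A.1 to $\pm z_{ij}^h/b_h$ with $\lambda=1$ and $w=8L_h$. Do so forwards from $0$, backwards from $n$, and in both directions from $u_0$. The total failure probability over entries and dyadic scales is at most $\sum_h4p^2e^{-8L_h}\le\delta/4$. Outside this event, (9) gives

$$
\Big|\sum_{u\in I}\{z^h_{ij}(y^{(2)}_u)-\rho^{(u)}_{ij}\}\Big|\le\frac{2K|I|}{b_h}+8b_hL_h+\frac{\tau_h|I|}4\le\frac{\tau_h(|I|+h)}2 \tag{10}
$$

for every interval $I=(v,v']$ with an endpoint in $\{0,u_0,n\}$. In particular, each $\hat\rho^h_k(i,j)$ is within $\tau_h$ of the average correlation in its window. So unchanged entries are never flagged.

Suppose $|\Theta_{ij}|\ge4\tau$. Then $\tau\le1/4$, so $\Delta\ge48^2$. Hence in every fold the first $\lfloor\Delta/7\rfloor$ observations precede the change and the last $\lfloor\Delta/7\rfloor$ follow it.

Let $h$ be the smallest power of two exceeding $\Delta\tau^2/(9\Theta_{ij}^2)$, a number which is at least one. Then $h\le2\Delta\tau^2/(9\Theta_{ij}^2)\le\Delta/72$ and $\tau_h<|\Theta_{ij}|/4$. The two averages differ by at least $2|\Theta_{ij}|-2\tau_h>6\tau_h$. This proves (i) and the bound on $h_1$.

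For the chosen entry, assume by symmetry that $\hat\rho_1>\hat\rho_2$. The true correlations lie more than $2\tau_{h_1}$ above and below $(\hat\rho_1+\hat\rho_2)/2$, respectively. By (10), the partial sum in step 3 at $u_0\pm m$, minus its value at $u_0$, is at most

$$
\tau_{h_1}\{-2m+(m+h_1)/2\}.
$$

This is negative for $m>h_1/3$. Thus $|\tilde t-t_0|\le4h_1/3+3\le5h_1$. ∎

### A.3. Proof of Lemma 4.1 and of (3)

If $\pm B\preceq\Gamma$, then $B=\Gamma^{1/2}W\Gamma^{1/2}$ for a symmetric $W$ with $\|W\|\le1$. Hence $\|B\|_{\max}\le\gamma(B)$. If also $\Gamma\preceq R$, then $\Gamma^{1/2}R^+\Gamma^{1/2}\preceq I$, so $BR^+B\preceq\Gamma$. This proves the first inequality of the lemma. Taking $\Gamma=R$ gives $\eta(B)\le1$.

Writing $B=R^{1/2}WR^{1/2}$, with $W$ supported on the range of $R$, shows that $\pm2B\preceq\alpha R+\alpha^{-1}BR^+B$ for all $\alpha>0$. Hence $\gamma(B)\le\sqrt{\eta(B)}$, and (3) follows.

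For the second inequality, let $\pm B\preceq\Gamma$. It suffices to find $\Gamma^*$ with

$$
\pm B\preceq\Gamma^*\preceq R,\qquad \Gamma^*\preceq\Gamma+4BR^+B. \tag{11}
$$

First let $R$ be invertible. The claim is invariant under congruence, so take $R=I$. Let $\Pi$ be the spectral projection of $B$ for the interval $[-1/2,1/2]$. Put $B_0=\Pi B$ and $B_1=B-B_0$. With $|B_1|=(B_1^2)^{1/2}$, we have

$$
|B_1|\preceq I-\Pi,\qquad |B_1|\preceq2B_1^2,\qquad \pm B_0\preceq\Gamma+2B_1^2 .
$$

For any decomposition $u=v+w$,

$$
\begin{aligned}
|u^\top B_0u|&\le v^\top(\Gamma+2B_1^2)v+2|B_0v|_2|\Pi w|_2+\tfrac12|\Pi w|_2^2\\
&\le v^\top(\Gamma+2B^2)v+w^\top\Pi w .
\end{aligned}
$$

The infimum of the last expression over $v+w=u$ is a quadratic form $u^\top Nu$. The matrix $N$ is the parallel sum of Anderson and Duffin (1969). We have $\pm B_0\preceq N$. The choices $v=0$ and $w=0$ give $N\preceq\Pi$ and $N\preceq\Gamma+2B^2$. So $\Gamma^*=N+|B_1|$ satisfies (11).

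For singular $R$, apply this to $R+\alpha I$. The range of $B$ lies in that of $R$, so $B(R+\alpha I)^{-1}B\preceq BR^+B$. Let $\alpha\downarrow0$ along a sequence on which the matrices $\Gamma^*$ converge. ∎

### A.4. Proof of Theorem 3.1

**Part (i).** On the event of Theorem 2.1, $|\hat t-t_0|\le13h_1\le3\Delta\tau^2/\kappa^2$.

**Part (iii).** Let $g$ attain $\mathcal I=\mathcal I_\tau$, and put $B=E_P(g\,xx^\top)$ with $x=(x_1,\dots,x_p)^\top$. Then

$$
\pm B\preceq E_P(|g|\,xx^\top)\preceq R,
$$

and $B\in\mathcal B_\tau$. By Lemma 4.1 and Cauchy–Schwarz,

$$
\zeta_\tau\le\max_iE_P(|g|x_i^2)\le\sqrt{K\mathcal I}.
$$

This is (6). In particular $\mathcal I>0$.

Next, $(BR^+B)_{ii}$ is the squared norm of the projection of $gx_i$ on the span of $x_1,\dots,x_p$ in $L_2(P)$. It is therefore at most $E_P(g^2x_i^2)$. Jensen's inequality under the probability measure $g^2\,dP/\mathcal I$ gives

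$$
\frac{E_P(g^2x_i^2)}{G\mathcal I}\le\log\frac{E_P\{g^2\exp(x_i^2/G)\}}{\mathcal I}\le\log\frac2{\mathcal I}.
$$

So $w:=\eta_\tau/G\le\mathcal I\log(2/\mathcal I)\le2\sqrt{\mathcal I}$. Then $\log(2/\mathcal I)\le\log(8/w^2)\le2\log(3/w)$, which gives (7).

**Part (ii).** Condition on folds 1 and 2, and on the events used in Section A.2. Then $|\tilde t-t_0|\le5\Delta/72$, so $\Delta/16\le h\le\Delta/7$. The two end windows therefore have laws $P_1$ and $P_2$, and $3\tau_h\le\tau$. By (3), (6) and Assumption 2,

$$
\mathcal I\ge\tau_h^2/K=c_0^2L_h/h. \tag{12}
$$

*The learned score has large gain.* Let $\hat{\mathcal G}(a)$ be minus the empirical loss in Algorithm 2, without the penalty. Since $\hat{\mathcal G}\le1/2$ and $\hat{\mathcal G}(0)=0$, we have $|\hat a|_1\le1/(2\tau_h)\le h$. Also $|a^*|_1\le h$.

Apply Lemma A.3 to both windows of fold 3. With probability at least $1-\delta/4$,

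$$
|\hat{\mathcal G}(a)-\mathcal G(a^\top z^h)|\le\tau_h(|a|_1+1/h)\qquad\text{for all }|a|_1\le h.
$$

By (9) and the Lipschitz property of $\ell$, we also have $|\mathcal G(a^\top z^h)-\mathcal G(a^\top z)|\le\tau_h|a|_1$. Hence

$$
\begin{aligned}
\mathcal G(\hat a^\top z^h)&\ge\hat{\mathcal G}(\hat a)-\tau_h|\hat a|_1-\tau_h/h\\
&\ge\hat{\mathcal G}(a^*)-\tau_h|a^*|_1-\tau_h/h\\
&\ge\mathcal G(a^{*\top}z)-3\tau_h|a^*|_1-2\tau_h/h\ \ge\ \mathcal I/4 .
\end{aligned}
$$

The last step uses Lemma A.4 and (12).

*Its drift controls its variance.* Condition also on fold 3 and on this event. Put $\xi=\psi(\hat a^\top z^h)$ and $D=(E_{P_1}\xi-E_{P_2}\xi)/2$. Since $\ell(\psi(s))\le\ell(s)$ and $\psi$ is odd,

$$
D-\tfrac12E_P\xi^2=\mathcal G(\xi)\ge\mathcal I/4 .
$$

Thus $\mathcal I/4\le D\le1$, and $E_{P_k}\xi^2\le4D$ for $k=1,2$.

The scores in fold 4 are conditionally independent. Let $S_m$ be the centred partial sums of any fixed ordering of them, with either sign. Lemma A.1 with $\lambda=1/16$ and $w=Dm_0/64$ gives

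$$
\mathbb P(\exists m\ge m_0:\ S_m\ge mD/2)\le e^{-Dm_0/64}. \tag{13}
$$

*Localization.* Applying (13) to the $2h$ scores in the end windows, and using (12), we get

$$
\mathbb P(|\hat m-E_P\xi|>D/2)\le2e^{-Dh/32}\le\delta/4 .
$$

The change index of fold 4 is $u_0=\lfloor t_0/4\rfloor$. It lies in the search range because $|4u_0-\tilde t|\le5h_1+3\le8h_1$.

Suppose $|\hat m-E_P\xi|\le D/2$. Then $E_{P_1}\xi-\hat m\ge D/2$ and $E_{P_2}\xi-\hat m\le-D/2$. If $\hat v=u_0+m$, the centred sum of the $m$ scores after $u_0$ is at least $mD/2$. If $\hat v=u_0-m$, the centred sum of the $m$ scores ending at $u_0$ is at most $-mD/2$.

The event $|\hat t-t_0|>r$ forces $m>(r-3)/4$. For $r\ge3$, (13) bounds the total probability of the two cases by

$$
2e^{-D(r-3)/256}\le3e^{-\mathcal Ir/1024}.
$$

For $r<3$, (5) is trivial. The four excluded events have total probability at most $\delta$. ∎

### A.5. Proof of Corollary 3.1

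Assumption 1 holds for large $T$, and $\tau^2\lesssim\sqrt{\log T}\,\log(pT)/\Delta$. By (1), the smallest nonzero $|\Theta_{ij}|$ divided by $\tau$ tends to infinity. So Assumption 2 holds eventually, and Theorem 3.1(i) gives consistency.

For large $T$, each $B\in\mathcal B_\tau$ has $|B_{ij}|\ge|\Theta_{ij}|/2$ for all $i,j$, and its columns lie in the range of $R$. Hence $\eta_\tau\ge\varrho^2/\{16\lambda_{\max}(R)\}$. Now apply (5) and (7). ∎

### A.6. Proof of Theorem 4.1

The two sample laws in (8) have Hellinger affinity at least $(1-\pi)^{2r+1}$. By Le Cam's inequality, the two error probabilities of any test between them sum to at least half the squared affinity. No value of $\check t$ is within $r$ of both locations. So the maximum in (8) is at least $\frac14(1-\pi)^{4r+2}$. Since $1-\pi\ge4^{-\pi}$ for $\pi\le1/2$, (8) follows.

In (a)–(c) we use the following consequence of Cauchy–Schwarz. Two mixtures of the same components, with weights $w_k$ and $w'_k$, have affinity at least $\sum_k\sqrt{w_kw_k'}$.

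**Part (a).** Let $B$ attain $\zeta_\epsilon$. By Lemma 4.1, there is $\Gamma$ with $\pm B\preceq\Gamma\preceq R$ and $\max_i\Gamma_{ii}\le5\zeta_\epsilon$. Let $B^\circ$ be $B$ with its diagonal set to zero. Since $|B_{ii}|\le\epsilon$, the matrices

$$
\Sigma_0=\frac{R-\Gamma}{1+\epsilon},\qquad \Sigma_1=\frac{\Gamma+\epsilon I+B^\circ}{1+\epsilon},\qquad\Sigma_2=\frac{\Gamma+\epsilon I-B^\circ}{1+\epsilon}
$$

are positive semidefinite. For $k=1,2$, the sum $\Sigma_0+\Sigma_k$ has unit diagonal and is within $2\epsilon$ of $R_k$ entrywise.

The matrices $\Sigma_1$ and $\Sigma_2$ have the same diagonal. Let $d$ be its largest entry. By (3), $\epsilon\le\zeta_\epsilon$, so $0<d\le\min(1,6\zeta_\epsilon)$. Put $\pi=6d^2/K\le1/2$ and

$$
Q_k=(1-\pi)\,N\big(0,\Sigma_0/(1-\pi)\big)+\pi\,N(0,\Sigma_k/\pi).
$$

These laws are $\pi$-close and have covariances $\Sigma_0+\Sigma_k$. Their fourth moments are at most $3/(1-\pi)+3d^2/\pi\le6+K/2\le K$.

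**Part (b).** Write $\eta=\eta_0$. Diagonalizing $(R^+)^{1/2}\Theta(R^+)^{1/2}$ on the range of $R$ gives vectors $v_k$ and numbers $|\lambda_k|\le1$ with

$$
R=\sum_kv_kv_k^\top,\qquad\Theta=\sum_k\lambda_kv_kv_k^\top,\qquad\Theta R^+\Theta=\sum_k\lambda_k^2v_kv_k^\top .
$$

Let $M\ge0$ be the smallest integer with $4^{-M}\le\eta$. For $0\le m<M$, let $\mathcal K_m$ contain the indices with $2^{-m-1}<|\lambda_k|\le2^{-m}$. Let $\mathcal K_M$ contain the rest. For $s=\pm1$, put

$$
\Sigma_{m,s}=\sum_{k\in\mathcal K_m}\frac{1+s2^m\lambda_k}{2}\,v_kv_k^\top\succeq0 .
$$

Then $\sum_{m,s}\Sigma_{m,s}=R$ and $\sum_{m,s}s2^{-m}\Sigma_{m,s}=\Theta$. The diagonal entries of $\Sigma_{m,s}$ are at most $4^{m+1}\eta$. For $m<M$ this follows from the definition of $\eta$, and for $m=M$ from $1\le4^M\eta$.

Let $V=\sum_{m=0}^M4^m$, so that $1/\eta\le V\le16/(3\eta)$. Put $w_m=4^m/(2V)$ and define, with the upper sign for $Q_1$,

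$$
Q_{1,2}=\sum_{m,s}w_m(1\pm s2^{-m})\,N(0,\Sigma_{m,s}/w_m).
$$

These are centred probability laws with covariances $R\pm\Theta$. Every component has variances at most $8V\eta\le128/3$. Hence $E\exp(x_i^2/115)\le(1-256/345)^{-1/2}\le2$. The affinity is at least

$$
\sum_{m,s}w_m(1-4^{-m})=1-\frac{M+1}{V}\ge1-2\eta\log(e/\eta).
$$

**Part (c).** Outside the block, use independent standard normal coordinates. Put $L=\log(e/\rho)$ and $\pi=\rho/L$. With probability $1-\pi$, draw the block from $N(0,\frac{1-\rho}{1-\pi}I)$ under both laws. Otherwise its coordinates equal $\pm\sqrt L$, with independent fair signs under $Q_1$ and one common fair sign under $Q_2$. The laws are $\pi$-close and have covariances $R_1$ and $R_2$. Finally,

$$
E\exp(x_i^2/115)\le(1-2/115)^{-1/2}+\rho(e/\rho)^{1/115}\le2 .
$$

**Part (d).** Let $g$ attain (4) and put $m=E_Pg$. The constraint for $z_{00}=1$ gives $|m|\le\epsilon$. Define

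$$
dQ_{1,2}=\frac{1\pm g}{1\pm m}\,dP .
$$

The densities are at most $3$. The entries of $E_{P_k}z$ lie in $[-1,1]$, so

$$
|E_{Q_k}z-E_{P_k}z|_\infty\le2\epsilon/(1-\epsilon)\le3\epsilon.
$$

The affinity is $E_P\sqrt{1-g^2}/\sqrt{1-m^2}\ge1-\mathcal I_\epsilon$. ∎

### A.7. Proof of Proposition 4.1

Let $\mathbb Q$ be the law of $T$ independent $N(0,I)$ vectors. Choose one of $\lfloor p/2\rfloor$ disjoint pairs of coordinates uniformly, and give it correlation $\rho$ in the first $\Delta$ observations. Under $\mathbb Q$, the likelihood ratios for different pairs are independent, with mean one and second moment $(1-\rho^2)^{-\Delta}\le p^{1/8}$.

The $\chi^2$ divergence of this mixture from $\mathbb Q$ is thus at most $(p^{1/8}-1)/\lfloor p/2\rfloor\le1/4$. Its total variation distance from $\mathbb Q$ is then at most $1/4$. The same holds for the time-reversed mixture. So the two mixtures are within $1/2$ in total variation, while their change points are at least $T/2$ apart. Under one of them, and hence under one of its components, the error is at least $T/4$ with probability at least $1/4$. ∎

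### A.8. Calculations for Section 5

Here $\Theta=-\rho S/2$. Upper bounds on $\zeta_\epsilon$ and $\eta_\epsilon$ come from $B=\Theta$. Lower bounds use the fact that each $B\in\mathcal B_\epsilon$ has the signs of $\Theta$, and entries of modulus at least $3\rho/8$, on the support of $S$.

In Cases 1–3, the spectrum of $R$ lies in $[1/2,3/2]$. So $\eta(B)$ is comparable to the largest squared row norm of $B$, which gives the stated orders of $\eta_\epsilon$.

In Case 4, direct diagonalization gives

$$
\eta(\Theta)=\frac{\rho^2(s-1)^2}{4s\{1+\rho(s-1)/2\}}+\frac{(s-1)\rho^2}{4s(1-\rho/2)}\asymp\min(s\rho^2,\rho).
$$

Conversely, for $i$ in the block, Cauchy–Schwarz gives

$$
\eta(B)\ge\frac{(\mathbf 1^\top Be_i)^2}{\mathbf 1^\top R\mathbf 1}\ge\frac{(s\rho/8)^2}{s+s^2\rho/2},
$$

which has the same order.

In Cases 1, 2 and 4, we have $\pm S\preceq I$, $\ \pm S\preceq e_1e_1^\top+\mathbf 1\mathbf 1^\top$ and $\pm S\preceq I+\mathbf 1\mathbf 1^\top$, respectively. For the star, $e_1$ indicates the centre and $\mathbf 1$ the leaves. So $\gamma(\Theta)\le\rho$, while $\gamma(B)\ge\|B\|_{\max}\ge3\rho/8$. Thus $\zeta_\epsilon\asymp\rho+\eta_\epsilon$.

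In Case 3, $|S|$ equals $\sqrt s$ times the identity on $2s$ coordinates. If $\pm B\preceq\Gamma$, then

$$
\tfrac34s^2\rho\le|\operatorname{tr}(SB)|\le\operatorname{tr}(|S|\Gamma)\le2s^{3/2}\max_i\Gamma_{ii}.
$$

Hence $\zeta_\epsilon\ge3\rho\sqrt s/8$, and (3) gives the matching upper bound. ∎
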